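\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\txi}{\tilde{\xi}}
\newcommand{\hx}{x^{\#}}
\newcommand{\hpi}{\widehat{\pi}}

\title{Matching correlated VAR time series without counting cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the task of matching a vector autoregressive (VAR) time series of
length $T$ in $\R^d$ with a noisy copy whose time stamps have been shuffled.
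Araya and Tyagi gave conditions on the noise level $\sigma$ under which linear
assignment recovers the matching exactly or partially. Their proof counts
augmenting cycles and estimates the determinant of a block matrix attached to
each cycle.

We prove their theorem in about a page, with no cycles. The inequality
$1-z\le e^{-z}$ bounds the number of mismatches by a sum over pairs of indices,
and each term has an elementary Gaussian expectation. For a system matrix with
$\|A^*\|_2<1$, the expected number of mismatches is at most
$T(T-1)\big(1+(1-\|A^*\|_2^2)/(4\sigma^2)\big)^{-d/2}$ for all $T$, $d$ and
$\sigma>0$. This implies all three parts of the theorem and improves its factor
$(1-\|A^*\|_2)^5$ to $1-\|A^*\|_2^2$. The same proof gives a bound for every
system matrix.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we are given $T$ points in $\R^d$ and, in an unknown order, a noisy
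copy of each of them. The matching problem asks which copy belongs to which
point. A natural answer is the pairing with the smallest total squared distance,
known as the linear assignment (LA) estimator.

Kunisky and Niles-Weed \cite{KNW} analyzed this estimator for i.i.d.\ Gaussian
points and noise. Araya and Tyagi \cite{AT} extended the analysis to the case in
which the points and the noise are two independent VAR trajectories. The purpose
of this paper is to give a short proof of their main result,
\cite[Theorem~1]{AT}.

\paragraph{Motivation for avoiding cycles.}
Both works decompose the error into cycles and take a union bound over cycles of
every length. The event that a cycle of length $t$ improves on the true matching
involves $t$ points and $t$ noise vectors. For a time series these are dependent,
and most of the analysis in \cite{AT} goes into controlling their joint law. We
will see that two points and one noise vector at a time are enough.

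\subsection{The correlated VAR model}\label{sec:model}

We work in the model of \cite{AT}. Its parameters are a system matrix
$A^*\in\R^{d\times d}$, a permutation $\pi^*$ of $[T]$ and a noise level
$\sigma\ge0$. Let $\xi_1,\dots,\xi_T,\txi_1,\dots,\txi_T$ be independent
$\calN(0,I_d)$ vectors. Starting from $x_0=\tx_0=0$, put
\begin{equation}\label{eq:model}
  x_t=A^*x_{t-1}+\xi_t,\qquad
  \tx_t=A^*\tx_{t-1}+\txi_t,\qquad
  \hx_t=x_{\pi^*(t)}+\sigma\tx_{\pi^*(t)},\qquad t\in[T].
\end{equation}
One observes the base series $(x_t)_{t\in[T]}$ and the shuffled series
$(\hx_t)_{t\in[T]}$, and wishes to estimate $\pi^*$.

\subsection{Contributions}

\begin{enumerate}
\item We bound the number of errors of the LA estimator, deterministically, by a
sum of $T(T-1)$ exponentials, one for each ordered pair of distinct indices
(Proposition~\ref{prop:pairs}). The proof of \cite[Theorem~1]{AT} then needs only
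two standard Gaussian integrals. No result of \cite{AT} or \cite{KNW} is used.

\item The outcome is a single non-asymptotic inequality (Theorem~\ref{thm:bound})
that covers the three regimes of \cite{AT}. It has a better dependence on $A^*$,
and it requires neither $\|A^*\|_2<1$ nor an upper bound on $\sigma$.
\end{enumerate}

\subsection{Related work}

\paragraph{Augmenting cycles.}
The closest work is \cite{AT}, which contains the only earlier proof of
Theorem~\ref{thm:AT} known to us. It follows the first moment method for
augmenting cycles of \cite{KNW}; see \cite{MMX} for this method with independent
edge weights. Schwengber and Oliveira \cite{SO} apply it to non-Gaussian i.i.d.\
data, and they also prove minimax lower bounds. Our Gaussian computation, which
integrates first over the noise and then over the base points, is a one-edge
version of those in \cite[Proposition~3.1]{KNW} and \cite[Section~3.2]{AT}.

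\paragraph{Bounds in terms of pairs.}
Collier and Dalalyan \cite{CD} relate exact recovery to the smallest distance
between two signals. For a low-rank model with independent noise, Chen et al.\
\cite[Corollary~3.1]{CJMNZ} bound the proportion of mismatches by a sum of
exponentials over pairs. They reach it through a cycle decomposition, under
symmetry conditions on the signal. Comparisons of two points at a time also arise
naturally for estimators that treat each observation separately, such as the
greedy rules in \cite[Appendix~A]{KNW} and the maximum row estimator in
\cite{DCK}.

\paragraph{Basic inequalities and exponential losses.}
Proposition~\ref{prop:pairs} combines two familiar devices. The first is the
basic inequality of least squares: the minimizer fits the data at least as well
as the truth. It is used for matching in \cite[Theorem~3.1]{CJMNZ}, where it gives
a polynomial rate. The second is the replacement of an error count by an
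exponential loss, as in Chernoff's bound and in the analysis of boosting
\cite{SS}. We are not aware of an earlier use of this combination to remove the
cycles from a matching problem.

\subsection{Notation}

We write $[T]=\{1,\dots,T\}$, and $\calS_T$ is the set of permutations of $[T]$.
The symbol $\|\cdot\|_2$ stands for the Euclidean norm of a vector and for the
spectral norm of a matrix, and $\rho(\cdot)$ is the spectral radius. For symmetric
matrices, $M\preceq N$ means that $N-M$ is positive semidefinite. Limits and
asymptotic symbols refer to $T\to\infty$, and ``with high probability'' means with
probability tending to one.

\section{The linear assignment estimator and its guarantees}\label{sec:results}

The LA estimator is any (measurable) choice of
\begin{equation}\label{eq:LA}
  \hpi\in\operatorname*{argmax}_{\pi\in\calS_T}
     \sum_{t=1}^T\langle\hx_t,x_{\pi(t)}\rangle
  =\operatorname*{argmin}_{\pi\in\calS_T}\sum_{t=1}^T\|\hx_t-x_{\pi(t)}\|_2^2 .
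\end{equation}
The two problems have the same solutions because $\sum_t\|x_{\pi(t)}\|_2^2$ does
not depend on $\pi$. Our object of study is the size of the error set
\[
  \calE:=\{t\in[T]:\hpi(t)\neq\pi^*(t)\}.
\]
Here is the theorem of Araya and Tyagi. We give the name $h_T$ to the exponent
that they write as $\omega(1)$ or $O(1)$.

\begin{theorem}[{\cite[Theorem~1]{AT}}]\label{thm:AT}
In the model \eqref{eq:model}, assume that $\|A^*\|_2<1$, and put $s_0:=2^{1/d}$.
For $p\in\{2,4\}$ and a real sequence $(h_T)$, consider the condition
\begin{equation}\label{eq:noise}
  \sigma^2\le\frac{(1-\|A^*\|_2)^5}{4\,(s_0^{h_T}\,T^{p/d}-1)} .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:noise} holds with $p=4$ and $h_T\to\infty$, then
$\E|\calE|\to0$, and $\calE$ is empty with high probability.
\item If \eqref{eq:noise} holds with $p=4$ and $h_T=O(1)$, then $\E|\calE|=O(1)$,
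and $|\calE|\le f(T)$ with high probability whenever $f(T)\to\infty$.
\item If \eqref{eq:noise} holds with $p=2$ and $h_T\to\infty$, then
\[
  \E|\calE|=O\bigg(T^2\Big(1+\frac{(1-\|A^*\|_2)^5}{4\sigma^2}\Big)^{-d/2}\bigg).
\]
\end{enumerate}
\end{theorem}

We obtain all three statements from one inequality. The system matrix enters it
only through
\[
  \gamma_T:=\|\Gamma_T\|_2,\qquad\text{where}\quad
  \Gamma_t:=\operatorname{Cov}(\tx_t)=\sum_{k=0}^{t-1}(A^*)^k\big((A^*)^k\big)^\top .
\]
The matrix $\Gamma_t$ is the finite-time controllability Gramian, a standard
quantity in system identification \cite{SMTJR}.

\begin{theorem}\label{thm:bound}
In the model \eqref{eq:model}, for all $T,d\ge1$, all $A^*\in\R^{d\times d}$ and
all $\sigma>0$,
\begin{equation}\label{eq:bound}
  \E|\calE|\le T(T-1)\Big(1+\frac{1}{4\gamma_T\sigma^2}\Big)^{-d/2}.
\end{equation}
\end{theorem}

If $\|A^*\|_2<1$, then $\gamma_T\le\sum_{k\ge0}\|A^*\|_2^{2k}$, and therefore
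\begin{equation}\label{eq:gamma}
  1/\gamma_T\ \ge\ 1-\|A^*\|_2^2\ \ge\ (1-\|A^*\|_2)^5 .
\end{equation}
Theorem~\ref{thm:AT} follows by substituting \eqref{eq:gamma} and
\eqref{eq:noise} into \eqref{eq:bound}; the few lines needed are in
Appendix~\ref{app:AT}. Theorem~\ref{thm:bound} is proved in
Section~\ref{sec:analysis}.

\begin{remark}[On the condition $\|A^*\|_2<1$]\label{rem:radius}
It is suggested in \cite[Remark~5]{AT} that this condition can be weakened, and
Theorem~\ref{thm:bound} confirms this. Fix $d$ and $A^*$. By \eqref{eq:bound},
$\E|\calE|\le T^2(4\gamma_T\sigma^2)^{d/2}$, so recovery is exact with high
probability when $\sigma^2=o(T^{-4/d}/\gamma_T)$. If $\rho(A^*)<1$, then
$\gamma_T\le\sum_{k\ge0}\|(A^*)^k\|_2^2<\infty$, and $\sigma^2=o(T^{-4/d})$
suffices, as it does for i.i.d.\ points. If $\rho(A^*)=1$, the Jordan form shows
that $\gamma_T$ grows at most polynomially, so polynomially small noise suffices.
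\end{remark}

\begin{remark}[On the Gaussian assumption]\label{rem:subg}
The argument also applies to sub-Gaussian innovations with a bounded density,
an extension of the kind proposed in \cite[Remark~6]{AT}. Suppose that the
$\xi_t$ and $\txi_t$ are i.i.d., with a density bounded by $M$, and that
$\E e^{\langle v,\xi_1\rangle}\le e^{K\|v\|_2^2/2}$ for all $v\in\R^d$. We show in
Appendix~\ref{app:subg} that, for $\sigma>0$,
\[
  \E|\calE|\le M\,T(T-1)\,(8\pi K\gamma_T\sigma^2)^{d/2}.
\]
For $A^*=0$ this is the rate $T^2\sigma^d$ of \cite[Theorem~1.7]{SO}.
\end{remark}

\section{Analysis of the linear assignment estimator}\label{sec:analysis}

\subsection{Reduction to pairs}

For $a,b\in[T]$, let $\Delta_{ab}$ be the change in cost when the noisy copy of
$x_a$ is assigned to $x_b$ instead of $x_a$:
\begin{equation}\label{eq:Delta}
  \Delta_{ab}:=\|x_a+\sigma\tx_a-x_b\|_2^2-\|\sigma\tx_a\|_2^2
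  =\|x_a-x_b\|_2^2+2\sigma\langle\tx_a,x_a-x_b\rangle .
\end{equation}
The proof consists of a deterministic step and a Gaussian step.

\begin{proposition}\label{prop:pairs}
For every realization of the data and every $\lambda>0$,
\[
  |\calE|\le\sum_{a\neq b}e^{-\lambda\Delta_{ab}},
\]
where the sum is over ordered pairs of distinct elements of $[T]$.
\end{proposition}

\begin{proposition}\label{prop:moment}
Let $\sigma>0$ and $\lambda:=1/(4\gamma_T\sigma^2)$. For all $a\neq b$ in $[T]$,
\[
  \E e^{-\lambda\Delta_{ab}}\le(1+\lambda)^{-d/2}.
\]
\end{proposition}

Taking expectations in Proposition~\ref{prop:pairs} and applying
Proposition~\ref{prop:moment} to each of the $T(T-1)$ terms proves
Theorem~\ref{thm:bound}.

\begin{remark}[Comparison with the proof in \cite{AT}]
A plain union bound over the events $\{\Delta_{ab}\le0\}$ does not count the
errors. An observation can be closest to its true partner and still be
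mismatched, because another observation has taken that partner. Cycles keep
track of such chains of displacements. In \cite{AT}, bounding their probabilities
calls for a block Toeplitz norm estimate, a factorization of pseudo-determinants,
the matrix-tree theorem, Ostrowski's inequality and a block Gershgorin theorem.

Proposition~\ref{prop:pairs} uses only the fact that the extra cost of the
displaced observations must be covered by savings elsewhere. A pair with a large
saving receives a large weight $e^{-\lambda\Delta_{ab}}$, which pays for all the
errors it causes. After that, linearity of expectation makes the dependence
between different pairs irrelevant.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:pairs}}

By \eqref{eq:LA}, the total squared distance under $\hpi$ is at most that under
$\pi^*$. Indices outside $\calE$ contribute equally to the two totals, so
\begin{equation}\label{eq:basic}
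  \sum_{t\in\calE}\Delta_{\pi^*(t)\,\hpi(t)}
  =\sum_{t=1}^T\Big(\|\hx_t-x_{\hpi(t)}\|_2^2-\|\hx_t-x_{\pi^*(t)}\|_2^2\Big)\le0 .
\end{equation}
Using \eqref{eq:basic} and then $1-z\le e^{-z}$, we get
\[
  |\calE|
  \le\sum_{t\in\calE}\big(1-\lambda\Delta_{\pi^*(t)\,\hpi(t)}\big)
  \le\sum_{t\in\calE}e^{-\lambda\Delta_{\pi^*(t)\,\hpi(t)}}
  \le\sum_{a\neq b}e^{-\lambda\Delta_{ab}} .
\]
The last step holds because the pairs $(\pi^*(t),\hpi(t))$, $t\in\calE$, are all
different, and each has two distinct entries. \qed

\subsection{Proof of Proposition~\ref{prop:moment}}

We use the identities $\E e^{cg}=e^{c^2/2}$ for $c\in\R$ and
$\E e^{-cg^2/2}=(1+c)^{-1/2}$ for $c\ge0$, where $g\sim\calN(0,1)$.

Put $u:=x_a-x_b$. The vector $\tx_a\sim\calN(0,\Gamma_a)$ is independent of $u$,
and $\Gamma_a\preceq\Gamma_T\preceq\gamma_TI_d$. By \eqref{eq:Delta}, the first
identity and the relation $2\lambda^2\sigma^2\gamma_T=\lambda/2$,
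\begin{equation}\label{eq:conditional}
  \E\big[e^{-\lambda\Delta_{ab}}\,\big|\,u\big]
  =\exp\big(-\lambda\|u\|_2^2+2\lambda^2\sigma^2\,u^\top\Gamma_au\big)
  \le e^{-\lambda\|u\|_2^2/2}.
\end{equation}

Next let $m:=\max\{a,b\}$. By \eqref{eq:model}, $u$ equals $\pm\xi_m$ plus a linear
function of $\xi_1,\dots,\xi_{m-1}$. Hence $u$ is a centered Gaussian vector with
$\operatorname{Cov}(u)\succeq I_d$. In an orthonormal eigenbasis of
$\operatorname{Cov}(u)$, its coordinates are independent, with variances
$\mu_1,\dots,\mu_d\ge1$. The second identity gives
\[
  \E e^{-\lambda\|u\|_2^2/2}=\prod_{k=1}^d(1+\lambda\mu_k)^{-1/2}
  \le(1+\lambda)^{-d/2}.
\]
Together with \eqref{eq:conditional}, this proves the proposition. \qed

\section{Conclusion and open questions}

The recovery guarantees of \cite{AT} follow from the optimality of the
assignment and two properties of the model: each noise vector has covariance at
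most $\gamma_TI_d$, and each difference of two base points has covariance at least
$I_d$. The argument leaves the following questions open.

\begin{itemize}
\item \textbf{The constant $4$.} For $A^*=0$, the exact recovery condition of
\cite{KNW} has $\sigma^2$ where Theorems~\ref{thm:AT} and~\ref{thm:bound} have
$4\sigma^2$. Our proof does not recover that sharper constant. In high dimension
the i.i.d.\ thresholds are known precisely (see \cite{DCK,WYFM}), and one may ask
for their analogues when $A^*\neq0$.

\item \textbf{Systems that are not stable.} When $\rho(A^*)\ge1$, the bound
\eqref{eq:bound} accounts for the growth of the noise but not for the growing
separation of the base points. We do not claim that it is sharp there. Since
Proposition~\ref{prop:pairs} is deterministic, any better estimate for a single
pair would improve it directly.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:AT}}\label{app:AT}

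If $\sigma=0$, then almost surely $\Delta_{ab}=\|x_a-x_b\|_2^2>0$ for all
$a\neq b$, and \eqref{eq:basic} forces $\calE=\emptyset$. So let $\sigma>0$, and
put $\kappa:=(1-\|A^*\|_2)^5/(4\sigma^2)$. By \eqref{eq:bound} and
\eqref{eq:gamma},
\[
  \E|\calE|\le T^2(1+\kappa)^{-d/2}.
\]
This proves (iii), with implied constant $1$ and without using \eqref{eq:noise}.

If \eqref{eq:noise} holds with $p=4$, then $1+\kappa\ge2^{h_T/d}\,T^{4/d}$, and so
$\E|\calE|\le2^{-h_T/2}$. This tends to zero in case (i) and is bounded in case
(ii). The claims in probability follow from Markov's inequality, which gives
$\Prob(|\calE|\ge1)\le\E|\calE|$ and $\Prob(|\calE|>f(T))\le\E|\calE|/f(T)$. All
these bounds are explicit, so $d$, $\sigma$ and $A^*$ may vary with $T$. \qed

\section{Proof of the bound in Remark~\ref{rem:subg}}\label{app:subg}

Proposition~\ref{prop:pairs} is deterministic and still applies. Take
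$\lambda:=1/(4K\gamma_T\sigma^2)$, fix $a\neq b$ and put $u:=x_a-x_b$. Since
$\tx_a=\sum_{k=0}^{a-1}(A^*)^k\txi_{a-k}$ is a sum of independent vectors,
\[
  \E e^{\langle v,\tx_a\rangle}\le e^{Kv^\top\Gamma_av/2}
  \le e^{K\gamma_T\|v\|_2^2/2}\qquad\text{for all }v\in\R^d.
\]
Conditioning on $u$ and choosing $v=-2\lambda\sigma u$ gives
$\E[e^{-\lambda\Delta_{ab}}\mid u]\le e^{-\lambda\|u\|_2^2/2}$, as in
\eqref{eq:conditional}. The vector $u$ is the sum of $\pm\xi_{\max\{a,b\}}$ and an
independent vector, so it has a density bounded by $M$. Therefore
\[
  \E e^{-\lambda\Delta_{ab}}\le M\int_{\R^d}e^{-\lambda\|w\|_2^2/2}\,dw
  =M\,(8\pi K\gamma_T\sigma^2)^{d/2}.
\]
Summing over the $T(T-1)$ ordered pairs gives the bound. \qed

\end{document}
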